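\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{Th}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Fast inverse square root with a magic multiplier:\\ six times smaller error from the same operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We move one multiplication of the fast inverse square root algorithm to a place between the bit shift and the subtraction from the magic constant. The zeroth approximation then has two adjustable break points instead of one. We describe it explicitly and find the constants which, in exact arithmetic, minimize the relative error after one Newton-Raphson correction. For all single-precision arguments $x\ge 2^{-125}$ the new code has relative error below $1.014\cdot10^{-4}$, round-off included. It uses the same seven operations as the classical code, which cannot get below $6.50\cdot10^{-4}$ with any constants. For two corrections, again at equal operation count, the corresponding numbers are $1.82\cdot10^{-7}$ and $3.16\cdot10^{-7}$.
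\end{abstract}

\section{Introduction}

Normalizing a vector requires a value of $1/\sqrt x$. On processors with no instruction for this function, a popular method obtains a rough approximation (a seed) from the bits of $x$ and refines it by Newton-Raphson corrections. With one correction the method reads:
\begin{verbatim}
    float InvSqrt(float x){
        float half = 0.5f*x;
        int   i = R - (*(int*)&x >> 1);
        float y = *(float*)&i;
        return y*(1.5f - half*y*y);
    }
\end{verbatim}
This takes seven operations: a shift, an integer subtraction, four multiplications and a floating-point subtraction. Reinterpretations of bits are not counted.

Lomont \cite{Lomont} found the magic constant $R=\texttt{0x5F375A86}$ with the help of a numerical search. Moroz, Walczyk, Hrynchyshyn, Holimath and Cie\'sli\'nski \cite[Theorem 3.1]{MWHHC} showed that on $[1,4]$ the seed consists, up to the last bit, of three linear pieces. They meet at $2$ and at a point $t$ determined by $R$. From this description they derived Lomont's constant and the errors $1.75\cdot10^{-3}$ and $4.60\cdot10^{-6}$ after one and two corrections.

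Later work kept this seed and tuned the coefficients of the corrections, numerically \cite{Kadlec} and analytically \cite{WMC18,WMC21}. The error after one correction fell to $6.50\cdot10^{-4}$. Day \cite{Day} gave provably optimal constants for all rational powers and for corrections of every degree. Further progress therefore needs a change in the code itself. One possibility is to switch between several sets of constants \cite{MSH}. This gives about $13.7$ correct bits after one correction, but adds operations to test the argument and select the constants.

We add no operation, and instead move one:
\begin{verbatim}
    1.  float InvSqrtK(float x){
    2.      int   i = *(int*)&x >> 1;
    3.      float w = K * *(float*)&i;
    4.      i = R - *(int*)&w;
    5.      float y = *(float*)&i;
    6.      return y*(A - x*y*y);
    7.  }
\end{verbatim}
where
\begin{equation}\label{const}
K=\texttt{1.13193905f},\qquad R=\texttt{0x5F22299B},\qquad A=\texttt{1.89000905f}.
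\end{equation}
Up to scale, line 2 is the familiar bit-level square root and line 4 is the bit-level reciprocal \cite{KahanNg,Blinn}. The new element, to the best of our knowledge, is the multiplier $K$ between them. It releases the break point that was fixed at $2$. Theorem~\ref{main} describes the resulting family of seeds, and its case $K=1$ is the piecewise linear function of \cite{MWHHC}. Up to a constant factor, the family contains a best approximation of $1/\sqrt x$ by three linear pieces (Theorem~\ref{zeroth}). In Theorem~\ref{first} we minimize the error of \textit{InvSqrtK}, in exact arithmetic, over all $K$, $R$ and $A$.

The following table compares maximal relative errors. Its last column (Theorem~\ref{round}) includes round-off and holds for all single-precision $x\ge2^{-125}$, that is, for all positive normal numbers except those with the lowest exponent. The other two error columns refer to exact arithmetic. The lower bounds allow any magic constant and any coefficients in corrections of the stated type.
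\begin{center}
\begin{tabular}{lcccc}
\hline
corrections & operations & \cite{MWHHC} & classical seed, & new seed,\\
 & & & lower bound & upper bound\\
\hline
one linear & 7 & $1.75\cdot10^{-3}$ & $6.50\cdot10^{-4}$ & $1.014\cdot10^{-4}$\\
one quadratic & 9 & -- & $1.52\cdot10^{-5}$ & $1.45\cdot10^{-6}$\\
two linear & 11 & $4.60\cdot10^{-6}$ & $3.16\cdot10^{-7}$ & $1.82\cdot10^{-7}$\\
\hline
\end{tabular}
\end{center}
In exact arithmetic the gain at equal operation count grows doubly exponentially with the number of linear corrections (Theorem~\ref{many}).

\section{Preliminaries}

Write $x>0$ as $x=(1+m_x)2^{e_x}$, where $m_x\in[0,1)$ and $e_x$ is an integer. Following \cite{Blinn,Day}, we put $L(x)=e_x+m_x$. This function is continuous and strictly increasing, and we denote its inverse by $E$. We have $L(2x)=L(x)+1$ and
\begin{equation}\label{L}
L(v)=\begin{cases}2(v-1)&\text{for } v\in[\frac12,1],\\ v-1&\text{for } v\in[1,2].\end{cases}
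\end{equation}
Since $dL/d\ln x=1+m_x$ away from the powers of two,
\begin{equation}\label{lip}
|\ln x-\ln x'|\le|L(x)-L(x')|\le2\,|\ln x-\ln x'|.
\end{equation}
The bits of a positive normal single-precision number $x$, read as an integer, give
\[
I_x=N(B+L(x)),\qquad N=2^{23},\quad B=127 .
\]
By \emph{exact arithmetic} we mean the usual model in which this formula defines $I_x$ for every real $x>0$, the shift is an exact halving, constants are real numbers and nothing is rounded. In this model the classical seed is $E(c-L(x)/2)$, where $c$ depends on $R$.

For an approximation $y_k$ of $1/\sqrt x$ we write $u_k(x)=\sqrt x\,y_k(x)$. The \emph{error} of $y_k$ is its maximal relative error $\sup|u_k-1|$. The \emph{spread} of a function $u$ of constant sign is
\[
\sigma(u)=\frac{\sup|u|-\inf|u|}{\sup|u|+\inf|u|}.
\]
Thus $\sigma(u_k)$ is the smallest error of a constant multiple of $y_k$. Judging a seed by this quantity is an idea we take from \cite{Day}. We shall need the function
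\[
F(r)=\frac{(1+r^2/3)^{3/2}-(1-r^2)}{(1+r^2/3)^{3/2}+(1-r^2)},\qquad 0<r<1 .
\]
It is increasing, and $F(r)\ge\frac34r^2$ because $(1+r^2/3)^{3/2}\ge1+r^2/2$. The next lemma is a standard instance of Chebyshev alternation.

\begin{lem}\label{cheb}
If $g(u)=\alpha u-\beta u^3$ is positive on $[a,b]$, where $0<a<b$, then its spread on $[a,b]$ is at least $F\big(\frac{b-a}{b+a}\big)$. Equality holds if $g(a)=g(b)$.
\end{lem}

\begin{proof}
Rescale $u$ so that $a=1-r$ and $b=1+r$. The concave function $g_0(u)=u(3+r^2-u^2)$ equals $2(1-r^2)$ at both ends and has the interior maximum $2(1+r^2/3)^{3/2}$. Its spread is $F(r)$. If $g(a)=g(b)$, then $g$ is a multiple of $g_0$. If $g$ had a smaller spread, the values of some multiple $\kappa g$ would lie strictly between the extreme values of $g_0$. Then $\kappa g-g_0$ would change sign twice, although $(\kappa g-g_0)/u$ is an affine function of $u^2$.
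\end{proof}

The limits of the classical seed are known \cite{WMC21,Day}. We include a short derivation of the bounds used in our comparisons.

\begin{prop}\label{old}
Let $y_0=E(c-L(x)/2)$ with any real $c$, and assume exact arithmetic.

\textup{(a)} After $n\ge1$ linear corrections $y_k=y_{k-1}(\alpha_k-\beta_kxy_{k-1}^2)$ with any real coefficients, the error exceeds $\frac43(4.87\cdot10^{-4})^{2^{n-1}}$. For $n=1$ it exceeds $6.50\cdot10^{-4}$.

\textup{(b)} For any polynomial $p$ of degree at most two, the error of $y_0\,p(xy_0^2)$ exceeds $2^{-16}>1.52\cdot10^{-5}$.
\end{prop}

\begin{proof}
Choose $x$ with $c-L(x)/2=1/2$. Then $y_0(x)=3/2$ and $y_0(2x)=1$, so $u_0(x)^2/u_0(2x)^2=9/8$. Hence $\sigma(u_0)\ge r_0:=17-12\sqrt2$.

(a) We may assume that the error is below $1$. Then no $u_k$ vanishes, so each has a constant sign, and Lemma~\ref{cheb} gives $\sigma(u_k)\ge F(\sigma(u_{k-1}))$. In particular $\frac34\sigma(u_n)\ge(\frac34r_0)^{2^n}$. Finally, $(\frac34r_0)^2>4.87\cdot10^{-4}$ and $F(r_0)>6.50\cdot10^{-4}$.

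(b) Let $\delta$ be the error. After rescaling we obtain a polynomial $q$ of degree at most two with $|q(z)-z^{-1/2}|\le\delta$ on $[1,9/8]$. Take the third divided difference at the nodes $\frac{17}{16}\pm\frac1{16}$, $\frac{17}{16}\pm\frac1{32}$. It annihilates $q$, and the moduli of its weights add up to $2^{14}$. By the Hermite-Genocchi formula and Jensen's inequality, its modulus on $z^{-1/2}$ is at least $\frac5{16}(\frac{17}{16})^{-7/2}>\frac14$. Thus $2^{14}\delta>\frac14$.
\end{proof}

\section{Theoretical explanation of the \textit{InvSqrtK} code}

In exact arithmetic, lines 2--5 compute
\begin{equation}\label{seed}
h(x)=E\Big(\frac{L(x)-B}{2}\Big),\qquad y_0(x)=E\Big(\frac RN-2B-L\big(Kh(x)\big)\Big).
\end{equation}
The function $y_0$ is continuous and strictly decreasing. Moreover $h(4x)=2h(x)$ and $y_0(4x)=y_0(x)/2$, so it suffices to study $x\in[1,4]$.

\begin{Th}\label{main}
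Let $K>0$ and $R$ be real. Let $s,t\in[1,4)$ be the unique numbers for which $K(s+2)$ and $y_0(t)$ are integer powers of two.

\textup{(a)} On $[1,4]$ the function $y_0$ is piecewise linear, with no interior break points other than $s$ and $t$.

\textup{(b)} If $s\le t$ and $y_0(t)=1/2$, then
\begin{equation}\label{y0}
y_0(x)=\frac1{4(s+2)}\cdot\begin{cases}
4s+2t+4-4x&\text{for } x\in[1,s],\\
2s+2t+4-2x&\text{for } x\in[s,t],\\
2s+t+4-x&\text{for } x\in[t,4].
\end{cases}
\end{equation}
Every pair $1\le s\le t<4$ arises in this way, namely for
\begin{equation}\label{KR}
K=\frac4{s+2},\qquad R=N\Big(190+\frac{t-s}{s+2}\Big).
\end{equation}

\textup{(c)} Let $K\in[1,2)$ and $x\ge2^{-125}$ be single-precision numbers, and let $R\in[190N,191N)$ be an integer. With rounding to nearest, the number $\hat y_0$ actually produced by lines 2--5 satisfies $|\ln(\hat y_0/y_0(x))|\le3\cdot2^{-24}$.
\end{Th}

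\begin{proof}
For $x\in[1,2]$ we have $(L(x)-B)/2=-64+x/2$. For $x\in[2,4]$ we have $(L(x)-B)/2=-63+(x-2)/4$. Both cases lead to the same expression:
\[
h(x)=2^{-65}(x+2),\qquad x\in[1,4].
\]
So the break of $L$ at $x=2$ is cancelled by a break of $E$. This happens because $B$ is odd.

It follows that $Kh(x)$ is a fixed power of two times $v(x)=(x+2)/(s+2)\in(\frac12,2]$. Hence $L(y_0(x))+L(v(x))$ is constant. By \eqref{L}, the function $L(y_0(x))$ has slope $-2/(s+2)$ on $[1,s]$ and slope $-1/(s+2)$ on $[s,4]$. It decreases by exactly $1$ over $[1,4]$, so in $[1,4)$ it is an integer only at $t$. Since $E$ is linear between consecutive integers, (a) follows.

If $y_0(t)=1/2$, the relevant slope of $E$ is $1/2$ for $x<t$ and $1/4$ for $x>t$. For $s\le t$ the three slopes of $y_0$ are therefore
\[
-\frac1{s+2},\qquad-\frac1{2(s+2)},\qquad-\frac1{4(s+2)} .
\]
Together with continuity and $y_0(t)=1/2$ this gives \eqref{y0}. For the constants \eqref{KR} we have $Kh=2^{-63}v$ and $L(v(t))=(t-s)/(s+2)$. Hence $L(y_0(t))=190-254+63=-1$, which completes (b).

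In (c) we have $2N\le I_x<255N$. The integers representing the results of lines 2 and 3 lie in $[N,129N)$, and the result of line 4 lies in $(61N,190N)$. All of them encode positive normal numbers. The bit lost in the shift changes $L(h)$ by at most $1/(2N)$, so by \eqref{lip} it changes $L(Kh)$ by at most $1/N$. Rounding the product changes its $L$-value by at most $1/(2N)$ more. Line 4 is exact. Thus $|L(\hat y_0)-L(y_0)|\le3/(2N)$, and we apply \eqref{lip} again.
\end{proof}

For $K=1$ we get $s=2$, and \eqref{y0} becomes the function found in \cite{MWHHC}.

\begin{cor}\label{range}
For the seed \eqref{y0}, the minimum of $u_0$ is the least of the numbers
\begin{equation}\label{mins}
u_0(1)=\frac{2s+t}{2(s+2)},\qquad u_0(s)=\frac{\sqrt s\,(t+2)}{2(s+2)},\qquad u_0(t)=\frac{\sqrt t}2 .
\end{equation}
On the three pieces, $u_0$ is bounded above by the positive numbers $U_1,U_2,U_3$, where
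\begin{equation}\label{maxs}
U_1^2=\frac{2(2s+t+2)^3}{108(s+2)^2},\qquad U_2^2=\frac{4(s+t+2)^3}{108(s+2)^2},\qquad U_3^2=\frac{(2s+t+4)^3}{108(s+2)^2}.
\end{equation}
The value $U_3$ is attained at $x=(2s+t+4)/3$ if this point lies in $[t,4]$.
\end{cor}

\begin{proof}
On each piece $u_0=\kappa\sqrt x\,(3p-x)$ for some $\kappa,p>0$. This function is concave on $x>0$ and has its maximum $2\kappa p^{3/2}$ at $x=p$. Also $u_0(4)=u_0(1)$.
\end{proof}

\section{Minimization of the relative error}

Throughout this section we assume exact arithmetic.

\subsection{Zeroth approximation}

The classical seed has spread at least $r_0\simeq0.029437$. With two free break points we can divide $[1,4]$ geometrically, as is customary when approximating a power function. This reduces the spread almost three times.

\begin{Th}\label{zeroth}
Let $y$ be a positive function on $[1,4]$ consisting of at most three linear pieces, not necessarily continuous. Then
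\[
\sigma(\sqrt x\,y)\ge\sigma_*:=F\Big(\frac{2^{1/3}-1}{2^{1/3}+1}\Big)\simeq0.0099576 .
\]
The seed \eqref{y0} with $s=2^{2/3}$ and $t=2^{4/3}$ attains this bound.
\end{Th}

\begin{proof}
The ends of one of the pieces have ratio at least $4^{1/3}$. On that piece $\sqrt x\,y=\alpha\xi-\beta\xi^3$ with $\xi=\sqrt x$, so Lemma~\ref{cheb} gives the bound. For the stated $s$ and $t$ every piece has ratio $4^{1/3}$, and all the values \eqref{mins} equal $2^{-1/3}$. By the equality case of the lemma, $u_0$ has spread $\sigma_*$ on each piece. Since the minimum is the same on each piece, so is the maximum.
\end{proof}

By Lemma~\ref{cheb}, a suitable correction $y_0(\alpha-\beta xy_0^2)$ of this seed has error $F(\sigma_*)<7.44\cdot10^{-5}$. This takes eight operations.

\subsection{Newton-Raphson corrections}

To keep seven operations we take $\beta=1$, as in line 6. Saving a multiplication in this way was advocated by Day \cite{Day}. Now
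\[
u_1=g_A(u_0),\qquad g_A(u)=u(A-u^2),
\]
and the scale of the seed is no longer free: $u_0$ should be centred near $2^{-1/3}$. For the seed of Theorem~\ref{zeroth} this number is the minimum of $u_0$, so a small adjustment will suffice.

For $t\in J=[2.4769,\,2.4770]$ define
\[
a(t)=\frac{t^2+2t}{t^2+8},\qquad b(t)=\frac{(t^2+2t+8)^{3/2}}{\sqrt{54}\,(t^2+8)},\qquad A(t)=a^2+ab+b^2,
\]
and consider the equation
\begin{equation}\label{eqt}
2\big(A(t)/3\big)^{3/2}+ab(a+b)-2=0 .
\end{equation}
Direct evaluation gives
\begin{center}
\begin{tabular}{ccccc}
\hline
$t$&$a$&$b$&left side of \eqref{eqt}&$F\big(\frac{b-a}{b+a}\big)$\\
\hline
$2.4769$&$0.78449291$&$0.80292571$&$-1.0\cdot10^{-6}$&$1.0113\cdot10^{-4}$\\
$2.4770$&$0.78451461$&$0.80294144$&$+1.4\cdot10^{-4}$&$1.0106\cdot10^{-4}$\\
\hline
\end{tabular}
\end{center}
Hence \eqref{eqt} has a root $t_*\in J$. Let $a_*,b_*,A_*$ be the values of $a,b,A$ at $t_*$, and put
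\[
s_*=t_*^2/4,\qquad \delta_*=F\Big(\frac{b_*-a_*}{b_*+a_*}\Big).
\]
With $q=t^2+2t$ we have $b^2/a^2=(q+8)^3/(54q^2)$, which decreases for $0<q<16$. The table therefore gives
\[
1.010\cdot10^{-4}<\delta_*<1.012\cdot10^{-4}.
\]
Numerically, $t_*\simeq2.476901$, $s_*\simeq1.533759$ and $A_*\simeq1.890009$.

\begin{Th}\label{first}
In exact arithmetic, the minimum of the error of \textit{InvSqrtK} over all $K>0$ and all real $R,A$ equals $\delta_*$. It is attained if and only if $A=A_*$ and the seed is \eqref{y0} with $(s,t)=(s_*,t_*)$.
\end{Th}

\begin{proof}
\emph{The value is attained.} Let $(s,t)=(s_*,t_*)$. From \eqref{mins} we get $u_0(1)=u_0(s)=a_*$ and $u_0(t)>0.786>a_*$. Since $t\in J$,
\[
2s+t+4>9.544,\qquad 2^{1/3}(2s+t+2)<9.51,\qquad 4^{1/3}(s+t+2)<9.543 .
\]
So the largest of $U_1,U_2,U_3$ is $U_3=b_*$. It is attained at $x_*=(2s_*+t_*+4)/3\in(3.1814,\,3.1816)$. Thus the range of $u_0$ is $[a_*,b_*]$. The strictly concave function $g_{A_*}$ equals $a_*b_*(a_*+b_*)$ at both ends of this interval, and its maximum is $2(A_*/3)^{3/2}$. By \eqref{eqt} and Lemma~\ref{cheb}, these two values are $1-\delta_*$ and $1+\delta_*$.

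Conversely, suppose that some $K,R,A$ give an error at most $\delta_*$. Let $[u_-,u_+]$ be the range of $u_0$. Since $g_A$ is positive there, $A>0$.

\emph{Step 1: $[u_-,u_+]$ contains the point $u_c=\sqrt{A/3}$ where $g_A$ is maximal.} Theorems~\ref{main}(a) and~\ref{zeroth} give $u_+/u_->1.02$. The function $\ln g_A(e^\tau)=\tau+\ln(A-e^{2\tau})$ is concave. If $[u_-,u_+]$ lay on one side of $u_c$, this function would vary over $[\ln u_-,\ln u_+]$ at least as much as over the interval of length $\ln1.02$ adjacent to $\ln u_c$ on that side. For $v=1.02$ or $v=1/1.02$ we would then have
\[
\frac{1-\delta_*}{1+\delta_*}\le\frac{g_A(vu_c)}{g_A(u_c)}=1-\tfrac12(v-1)^2(v+2)<1-5\cdot10^{-4},
\]
which is false.

\emph{Step 2: $A\le A_*$ and $[u_-,u_+]\subset[a_*,b_*]$.} By Step 1, $2(A/3)^{3/2}\le1+\delta_*$, so $A\le A_*$. Therefore $g_{A_*}\ge g_A\ge1-\delta_*$ on $[u_-,u_+]$. For $u>0$, the inequality $g_{A_*}(u)\ge1-\delta_*$ holds only on $[a_*,b_*]$.

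\emph{Step 3: the seed has the form \eqref{y0}, and $t<x_*$.} Let $s,t$ be as in Theorem~\ref{main}. We know that $\sqrt t\,y_0(t)\in[0.784,\,0.803]$, that $\sqrt t\in[1,2)$, and that $y_0(t)$ is a power of two. Hence $y_0(t)=1/2$ and $9/4<t<2.6$. If $s>t$, then $y_0$ is linear on $[1,9/4]$, and Lemma~\ref{cheb} gives $\sigma(u_0)\ge F(1/5)\ge0.03$. But Step 2 gives $\sigma(u_0)<0.012$. So $s\le t$.

\emph{Step 4: $(s,t)=(s_*,t_*)$.} By \eqref{y0}, the conditions $u_0(1)\ge a_*$, $u_0(s)\ge a_*$ and $u_0(x_*)\le b_*$ read
\begin{align*}
t&\ge\phi_1(s):=2a_*(s+2)-2s,\\
t&\ge\phi_2(s):=2a_*(s+2)s^{-1/2}-2,\\
t&\le\phi_3(s):=\big(4b_*x_*^{-1/2}-2\big)(s+2)+x_* .
\end{align*}
All three are equalities at $(s_*,t_*)$. The functions $\phi_1$ and $\phi_3$ are affine. The function $\phi_2$ is convex on $[1,4]$, because $\phi_2''=\frac12a_*(6-s)s^{-5/2}$. Using $a_*<0.785$ and $s_*\in(1.5337,\,1.5339)$ we find
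\begin{gather*}
\phi_1'=2a_*-2<-0.43,\qquad \phi_2'(s_*)=a_*(s_*-2)s_*^{-3/2}>-0.193,\\
\phi_3'=\frac{2x_*}{s_*+2}-2\in(-0.200,\,-0.199).
\end{gather*}
Consequently $\phi_1(s)>\phi_3(s)$ for $s<s_*$, and $\phi_2(s)>\phi_3(s)$ for $s>s_*$. This forces $s=s_*$ and $t=t_*$.

Finally, $u_0(1)=a_*$, so $g_A(a_*)\ge1-\delta_*$. This gives $A\ge A_*$, and hence $A=A_*$.
\end{proof}

The classical code with $n$ corrections reuses the product $0.5x$. It needs one shift, $3n+1$ multiplications and $n+1$ subtractions. Our code does not have this product, but it can do without it. We let powers of two accumulate, and remove them in the last correction by performing its subtraction on integers.

\begin{Th}\label{many}
For every $n\ge2$ there is a code with one shift, $3n+1$ multiplications and $n+1$ subtractions (two of them on integers) whose error in exact arithmetic is at most
\[
5.3\,(7.83\cdot10^{-5})^{2^{n-1}}.
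\]
\end{Th}

\begin{proof}
As in \cite{WMC18}, we use shifted corrections $G_\gamma(v)=\frac12v(3+\gamma-v^2)$. They satisfy
\begin{equation}\label{G}
G_\gamma(1+d)-1=\tfrac12\gamma(1+d)-\tfrac12d^2(3+d).
\end{equation}
For $|d|\le\omega\le3\cdot10^{-4}$ it follows that
\begin{align}
|G_\gamma(1+d)-1|&\le0.76\,\omega^2&&\text{if }\gamma=1.51\,\omega^2,\label{two}\\
0.009\,\omega^2\le G_\gamma(1+d)-1&\le1.52\,\omega^2&&\text{if }\gamma=3.02\,\omega^2.\label{one}
\end{align}
Put $\omega_1=1.03\cdot10^{-4}$, $\omega_{k+1}=0.76\,\omega_k^2$, and $\lambda_1=1$, $\lambda_{k+1}=2\lambda_k^3$. Each $\lambda_k$ is a power of two. Let $y_1$ be the output of \textit{InvSqrtK} with the seed of Theorem~\ref{first}, and let
\[
y_{k+1}=y_k\big(\lambda_k^2(3+\gamma_k)-xy_k^2\big),\qquad 1\le k\le n-2 .
\]
The functions $v_k=u_k/\lambda_k$ then satisfy $v_{k+1}=G_{\gamma_k}(v_k)$. We choose the constants so that
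\begin{equation}\label{side}
10^{-3}\omega_{n-1}\le v_{n-1}-1\le2\omega_{n-1}.
\end{equation}
For $n=2$ take $A=A_*+1.3\cdot10^{-4}$. Then \eqref{side} follows from $\delta_*<1.012\cdot10^{-4}$ and $0.784<u_0<0.803$. For $n\ge3$ take $A=A_*$, $\gamma_k=1.51\,\omega_k^2$ for $k<n-2$, and $\gamma_{n-2}=3.02\,\omega_{n-2}^2$. Then \eqref{two} gives $|v_k-1|\le\omega_k$ for $k\le n-2$, and \eqref{one} gives \eqref{side}.

For the last correction write $v=v_{n-1}$, $\lambda=\lambda_{n-1}$ and $\gamma=1.51(2\omega_{n-1})^2$, and compute
\[
z=xy_{n-1}^2,\qquad I_w=N(2B+\gamma+\log_2\lambda)-I_z,\qquad y_n=y_{n-1}w .
\]
Since $z=\lambda^2v^2$, we have $w=\lambda^{-1}E(\gamma-L(v^2))$. By \eqref{side}, $1+\gamma\le v^2\le2$, so $\gamma-L(v^2)=1+\gamma-v^2\in[-1,0]$. On this interval $E(Y)=1+Y/2$. Hence $u_n=G_\gamma(v)$, and \eqref{two} bounds the error by
\[
0.76(2\omega_{n-1})^2=4\omega_n=\frac4{0.76}(0.76\,\omega_1)^{2^{n-1}},
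\]
which is below the stated bound. The seed uses one shift, one multiplication and one subtraction. Each correction uses three multiplications and one subtraction.
\end{proof}

By Proposition~\ref{old}(a), the error of the classical seed with $n\ge2$ linear corrections is larger than this by a factor of at least $\frac14\cdot6.2^{\,2^{n-1}}$.

\section{Round-off errors}

We now return to single precision. The constants \eqref{const} approximate those of Theorem~\ref{first}. Their exact values are $K=9495393/N$ and $A=15854545/N$.

We also consider two variants. The code \textit{InvSqrtK2} (eleven operations) keeps $K$ and $R$ and replaces line 6 by
\begin{verbatim}
    y = y*(1.89013839f - x*y*y);
    float z = x*y*y;
    i = 0x7F000000 - *(int*)&z;
    return y * *(float*)&i;
\end{verbatim}
Its first constant is $A'=15855630/N$. The code \textit{InvSqrtKQ} (nine operations) uses $K=\texttt{1.10237f}=9247350/N$ and $R=\texttt{0x5F239300}$, and replaces line 6 by
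\begin{verbatim}
    float z = x*y*y;
    return y*(2.28153396f - z*(2.25184822f - z));
\end{verbatim}
These two constants are $\beta=9569447/2^{22}$ and $\alpha=9444936/2^{22}$, respectively. This code has the same operations as the classical seed followed by a general quadratic correction in Horner form. We do not claim that the constants of the two variants are optimal.

\begin{Th}\label{round}
Assume that products are evaluated from left to right and that every floating-point operation is rounded to the nearest single-precision number. For every finite single-precision $x\ge2^{-125}$, the modulus of the relative error is less than

\textup{(a)} $1.014\cdot10^{-4}$ for \textit{InvSqrtK},

\textup{(b)} $1.82\cdot10^{-7}$ for \textit{InvSqrtK2},

\textup{(c)} $1.45\cdot10^{-6}$ for \textit{InvSqrtKQ}.
\end{Th}

\begin{proof}
Solving \eqref{KR} for $s,t$ and applying Corollary~\ref{range}, we obtain
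\begin{center}
\begin{tabular}{lll}
\hline
&cases (a), (b)&case (c)\\
\hline
$s$&$1.53375916$&$1.628546$\\
$t$&$2.47690075$&$2.637004$\\
$u_0(1)$&$0.78449306$&$0.812184$\\
$u_0(s)$&$0.78449306$&$0.815408$\\
$u_0(t)$&$0.786909$&$0.811943$\\
$U_1$&$0.798004$&$0.831810$\\
$U_2$&$0.802536$&$0.831810$\\
$U_3$&$0.80292582$&$0.825315$\\
\hline
\end{tabular}
\end{center}
Put $u=\sqrt x\,\hat y_0$. By Theorem~\ref{main}(c), $u$ lies in $S=[0.7844929,\,0.8029260]$ in cases (a) and (b), and in $S'=[0.81194,\,0.83182]$ in case (c). All later floating-point results lie between $2^{-66}$ and $2^{66}$. So there is no overflow or underflow, and each rounding has relative error at most $\varepsilon=2^{-24}$.

(a) The function $g_A$ is concave. At both ends of $S$ we have $g_A-1>-1.0110\cdot10^{-4}$, and the maximum of $g_A-1$ is $2(A/3)^{3/2}-1<1.0118\cdot10^{-4}$. The product $x\hat y_0\hat y_0=u^2$ is rounded twice. Since $u^2/(A-u^2)<0.518$ on $S$, this changes $A-u^2$ by a relative amount below $1.04\,\varepsilon$. Two more roundings follow. Thus $\sqrt x$ times the output equals $g_A(u)(1+\theta)$ with $|\theta|<3.1\,\varepsilon<1.85\cdot10^{-7}$, which proves (a).

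(b) In the same way, $3.7\cdot10^{-7}<g_{A'}-1<2.039\cdot10^{-4}$ on $S$, and the rounding estimate of (a) still applies. The computed first correction is therefore $(1+d)/\sqrt x$ with
\[
1.8\cdot10^{-7}<d<2.041\cdot10^{-4}.
\]
The computed $z$ equals $(1+d)^2(1+\theta)$ with $|\theta|\le2\varepsilon+\varepsilon^2$, so $1<z<2$. As $\texttt{0x7F000000}=2BN$, the integer subtraction produces exactly $E(-L(z))=(3-z)/2$. By \eqref{G}, $\sqrt x$ times the output equals
\[
\Big(1-\tfrac12d^2(3+d)-\tfrac12\theta(1+d)^3\Big)(1+\theta'),\qquad|\theta'|\le\varepsilon .
\]
This differs from $1$ by less than $(6.25+5.97+5.97)\cdot10^{-8}<1.82\cdot10^{-7}$.

(c) Let $p(z)=\beta-z(\alpha-z)$. The critical points of $u\,p(u^2)$ satisfy $u^2=(3\alpha\pm\sqrt{9\alpha^2-20\beta})/10$. At the two positive ones and at the ends of $S'$ we find
\begin{center}
\begin{tabular}{ccccc}
\hline
$u$&$0.81194$&$0.816925$&$0.826887$&$0.83182$\\
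$10^6\,(u\,p(u^2)-1)$&$-1.066$&$1.141$&$-1.085$&$1.115$\\
\hline
\end{tabular}
\end{center}
Hence $|u\,p(u^2)-1|<1.15\cdot10^{-6}$ on $S'$. Both $u^2$ and its computed value lie in $[0.659,\,0.692]$, where $p>1.2$, $|zp'(z)|<0.65$ and $z(\alpha-z)<1.08$. There are two roundings in $z$, two in $z(\alpha-z)$, and two at the end. Together they give a relative error below
\[
1.001\Big(\frac{2\cdot0.65+2\cdot1.08}{1.2}+2\Big)\varepsilon<2.92\cdot10^{-7},
\]
where the factor $1.001$ covers the terms of higher order in $\varepsilon$. This proves (c).
\end{proof}

\section{Conclusions}

The break point $x=2$ of the classical seed disappears after the shift and comes back only in the subtraction. A multiplication placed between these two operations moves it wherever we wish. After one correction, the same seven operations then give an error $17$ times smaller than in \cite{MWHHC}, and $6.4$ times smaller than the optimum for the classical seed \cite{WMC21,Day}.

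Our comparisons concern operation counts and corrections of the same type. The multiplication by $K$ lies on the critical path and adds transfers between integer and floating-point data, so the running time will depend on the processor. We report no machine tests or timings. For $x<2^{-125}$ the shift produces a subnormal number, and such arguments have to be scaled first.

\end{document}
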